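# Besov regularization as a kernel method: $n$ features for $n$ points

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a sample of size $n$, a kernel machine is a linear method with $n$ features and a Euclidean penalty. We prove that Besov regularization has the same structure, with $\ell_p$ in place of $\ell_2$. Let $1\le p\le\infty$ and $s>d/p$. For any $n$ points of $\mathbb R^d$ there are $n$ functions, independent of the labels, such that the least $\mathcal B_{spp}$ norm of an interpolant is equivalent to the $\ell_p$ norm of the coefficients of the data. The constant depends neither on $n$ nor on the points, and the same functions serve for outputs in any Banach space. For $1<p<\infty$ and real outputs, they can be chosen with fast transforms in both directions.

## 1. Introduction

### 1.1. Classification framework

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a training set in $\mathbb R^d\times\{-1,1\}$. For a loss $l$, put $R_n(f)=\frac1n\sum_i l(Y_i,f(X_i))$. Loustau [19] studies the procedure

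$$\min_{f\in\mathcal B_{spq}(\mathbb R^d)}\ R_n(f)+\alpha\,\phi(\|f\|_{spq}),\qquad s>d/p,\tag{1}$$

with the hinge loss and a non-decreasing $\phi$. That paper leaves open whether (1) can be written, and implemented, as a kernel method. We treat this question for $q=p$. Our results are deterministic and make no assumption on the design $E=\{X_1,\dots,X_n\}$. Repeated inputs can be merged, so we take them distinct.

### 1.2. SVM regularization

Let $H_K$ be a reproducing kernel Hilbert space with a strictly positive definite kernel. Take an orthonormal basis $u_1,\dots,u_n$ of the span of the $K(X_i,\cdot)$. Every $f\in H_K$ agrees on $E$ with exactly one combination $\sum a_ku_k$, and

$$\Big\|\sum_k a_ku_k\Big\|_K=\|a\|_2\le\|f\|_K.\tag{2}$$

This is the kernel trick. The search takes place in a linear space chosen before the labels are seen, there is one unknown per observation, and the penalty is diagonal.

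### 1.3. Besov regularization

Wavelets diagonalize the Besov norm, but their restrictions to $E$ are highly redundant. The relations between them depend on how close $E$ comes to algebraic sets, at every location and scale. We show that (2) nevertheless survives, up to a constant. Three lines of work are related.

- *Representer theorems.* In a general Banach space the solution depends nonlinearly on a kernel expansion [28, 26]. Linear representer theorems are studied for spaces built from special kernels [25, 27].
- *Whitney extension.* Bounded linear extension from arbitrary sets is known for Hölder spaces [8], for $W^{m,p}$ with $p>d$ [9], and for fractional smoothness when $d/p$ is less than the fractional part of $s$ [18]. In [9, 10] the trace norm is also expressed through $Cn$ functionals and computed fast. The range $p\le d$ was linked to weighted trees in [11, 4]. Two recent preprints settle $\dot W^{2,p}(\mathbb R^2)$ [29] and scalar functions on trees [30].
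- *Multiscale bases.* Isomorphisms with sequence spaces go back to [5]. Bases on scattered points are built in [6, 16]. For $p=2$, fast factorizations of Gram matrices are obtained in [22] for homogeneously spread points.

A bounded linear extension operator only makes the trace space a complemented subspace of $\ell_p$. For $1<p<\infty$, such a subspace could even be Euclidean. We identify the trace space: it is $\ell_p^n$, uniformly in the design. To our knowledge this is new for general $d$ and $s$ even where linear extension was known.

Section 2 states the two theorems and Section 3 applies them to (1). Section 4 discusses their limits. The proofs are in Section 5.

## 2. Wavelet framework

### 2.1. Besov spaces and wavelets

Fix $1\le p\le\infty$ and $s>d/p$. Put $\sigma=s-d/p$ and $1/p+1/p'=1$. Fix an integer $M>s$. Let $\mathcal P$ be the space of polynomials of degree less than $M$, let $D=\dim\mathcal P$, and let $T_xf\in\mathcal P$ be the Taylor polynomial of $f$ at $x$.

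Take a compactly supported orthonormal wavelet basis of class $C^M$, whose wavelets are orthogonal to $\mathcal P$. Normalize it as $\psi_\lambda(x)=2^{-j\sigma}\psi^e(2^jx-k)$. Here $|\lambda|=j\ge0$ is the level, and the scaling functions are counted at level $0$. Then $\mathcal B=\mathcal B_{spp}(\mathbb R^d)$ consists of the uniformly convergent series

$$f=\sum_\lambda c_\lambda\psi_\lambda,\qquad \|f\|:=\|c\|_p<\infty,$$

see [20]. Coefficients in a Banach space $\mathcal Y$ define $\mathcal B(\mathcal Y)$. We write $f_j=\sum_{|\lambda|\le j}c_\lambda\psi_\lambda$, so that $f_j=0$ for $j<0$. Constants $c,C$ depend only on $d,s,p$ and the basis.

For $j\ge0$, let $\mathcal Q_j$ be the set of dyadic cubes of side $2^{-j}$. Let $Q^*$ be the concentric dilate of $Q$ by a fixed factor, at least $8$, such that $Q^*$ contains the supports of the wavelets attached to $Q$. For $Q\in\mathcal Q_j$ put

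$$|a|_Q=2^{j\sigma}\sum_{|\beta|\le M}\frac{2^{-j|\beta|}}{\beta!}\sup_{Q^*}\|\partial^\beta a\|,\qquad
\gamma_Q(f)=\sum_{\substack{|\lambda|\le j\\ \operatorname{supp}\psi_\lambda\cap Q^*\ne\emptyset}}2^{-(j-|\lambda|)(M-\sigma)}\|c_\lambda\|.$$

An *atom on $Q$* is a $C^M$ function $a_Q$ supported in $Q^*$. The *cost* of a sum of atoms $\sum a_Q$ is $\|(|a_Q|_Q)_Q\|_p$. The following lemma is classical [13].

**Lemma 1.** *For every Banach space $\mathcal Y$:*

1. *A sum of atoms has norm at most $C$ times its cost.*
2. *We have $\|(\gamma_Q(f))_Q\|_p\le C\|f\|$. For $Q\in\mathcal Q_j$ and $x\in Q^*$,*
$$|f_j-T_xf_j|_Q+|f_j-f_{j-1}|_Q\le C\gamma_Q(f).$$

### 2.2. Besov balls on a design

**Theorem 1.** *Let $1\le p\le\infty$ and $s>d/p$. For every set $E$ of $n$ points of $\mathbb R^d$, there are $u_1,\dots,u_n\in\mathcal B$ with the following property. Every $f\in\mathcal B$ agrees on $E$ with exactly one combination $\sum a_ku_k$, and*

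$$\Big\|\sum_{k=1}^n a_ku_k\Big\|\le\|a\|_p\le C\|f\|.\tag{3}$$

*The constant does not depend on $n$ or $E$. The same $u_k$ and $C$ work for $f\in\mathcal B(\mathcal Y)$ and $a\in\mathcal Y^n$, for every Banach space $\mathcal Y$.*

**Remark 1.** Let $W_E$ be $\mathbb R^E$ with the trace norm $\|y\|_E=\inf\{\|f\|:f|_E=y\}$, and let $U=(u_k(X_i))_{i,k}$. By (3), $U$ is an isomorphism from $\ell_p^n$ onto $W_E$ with distortion at most $C$.

**Remark 2.** The case $p=1$ is the one used in the main example of [19]. The case $p=\infty$ covers all Hölder–Zygmund classes. The vector-valued statement covers multiclass problems, with a constant independent of the number of classes.

### 2.3. Fast transforms

Let $J\ge1$ be the first level from which on every $Q^*$ contains at most one point of $E$. If the points are $\delta$-separated, then $J\le C\log(2+1/\delta)$. For i.i.d. inputs with a bounded density, a union bound over pairs gives $J=O(\log n)$ with probability $1-O(1/n)$.

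**Theorem 2.** *Let $1<p<\infty$ and $p^*=\max(p,p')$. The functions $u_k$ can be chosen so that Theorem 1 holds for real-valued $f$, and moreover:*

1. *Their wavelet expansions have at most $CnJ$ terms in total, and $U$ is a product of two matrices with at most $CnJ$ nonzero entries.*
2. *There is an $n\times n$ matrix $\widetilde U$ with $\|I-\widetilde UU\|_{p\to p}\le\frac12$, which is a product of two matrices with at most $CnJ^{1+p^*}$ nonzero entries.*

**Remark 3.** The iteration $a\leftarrow a+\widetilde U(y-Ua)$ halves the distance to $U^{-1}y$ at each step. For $p=2$, let $\mathbf K$ be the Gram matrix of a fixed kernel whose space is $\mathcal B_{s22}$, such as a Matérn kernel. Then $y^\top\mathbf K^{-1}y$ is comparable to $\|y\|_E^2$, hence to $\|\widetilde Uy\|_2^2$. So $\widetilde U\mathbf K\widetilde U^\top$ has bounded condition number for every design.

## 3. The Besov machine

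**Corollary 1.** *There is a norm $\|\cdot\|_*$ on $\mathcal B$, depending only on the design, with $\|f\|\le\|f\|_*\le C\|f\|$ and the following property. Take any labels, any loss, any $\alpha>0$ and any non-decreasing $\phi$. If $\hat a$ solves*

$$\min_{a\in\mathbb R^n}\ \frac1n\sum_{i=1}^n l\big(Y_i,(Ua)_i\big)+\alpha\,\phi(\|a\|_p),\tag{4}$$

*then $\hat f=\sum\hat a_ku_k$ minimizes $R_n(f)+\alpha\phi(\|f\|_*)$ over $\mathcal B$. In particular,*

$$R_n(\hat f)+\alpha\phi(\|\hat f\|)\le\inf_{f\in\mathcal B}\big(R_n(f)+\alpha\phi(C\|f\|)\big).$$

**Remark 4.** For the hinge loss and $\phi(t)=t^2$, the dual of (4) is

$$\max_{0\le\beta_i\le1/n}\ \sum_i\beta_i-\frac1{4\alpha}\big\|U^\top(\beta_iY_i)_i\big\|_{p'}^2 .$$

For $p=2$ this is the SVM dual. For $p<2$, $\|a\|_p^2$ is the minimum of $\sum a_k^2/\theta_k$ over $\theta\ge0$ with $\|\theta\|_{p/(2-p)}\le1$, see [21]. So (4) is an SVM with kernel $\sum_k\theta_ku_k(x)u_k(x')$, in which only the $n$ weights $\theta_k$ are learned from the labels.

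**Remark 5.** If $\phi$ is strictly increasing, then $\|\hat f\|\le C\|f\|$ whenever $R_n(f)\le R_n(\hat f)$. This is the self-regularization inequality on which the statistical analysis of [24] is based.

## 4. Conclusion

Up to a uniformly equivalent norm, Besov regularization with $q=p$ is an $\ell_p$-penalized linear machine with $n$ features. As in (2), the features depend on the design and not on the labels.

We do not treat $q\ne p$, and Theorem 2 leaves out $p=1$ and $p=\infty$. Our constants are very large. Theorem 2 bounds the cost of using the features, but we do not bound the cost of finding them.

## 5. Proofs

We first construct an extension operator that works for all $\mathcal Y$ at once (Sections 5.2 and 5.3). We then show that $W_E$ is complemented in $\ell_p^{Cn}$ (Section 5.4), and that removing a suitable fraction of the points splits off a copy of $\ell_p$ (Section 5.5). Iterating the last fact would lose a constant at each of about $\log n$ steps. A regrouping argument avoids this loss (Section 5.6).

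Several tools are borrowed. The use of trees is suggested by [12, 11, 4]. Partitions of unity, weighted trees and sparsification also appear in [29]. Entrywise bounds on projections, and their conversion into $\ell_p$ bounds by reweighting, come from work on electrical flows [23, 14]. The regrouping is a finite form of Pełczyński's decomposition method, as in [2, 17].

### 5.1. Proof of Lemma 1

Let $Q\in\mathcal Q_j$ and $|\lambda|=i$. The coefficient of $a_Q$ on $\psi_\lambda$ vanishes unless the supports meet. It is at most $C2^{-(j-i)(\sigma+d)}|a_Q|_Q$ if $i\le j$. By the vanishing moments, it is at most $C2^{-(i-j)(M-\sigma)}|a_Q|_Q$ if $i>j$.

A support at the finer level meets $O(1)$ supports at the coarser one, and a coarse support meets $O(2^{|i-j|d})$ fine ones. By Schur's test, the $(i,j)$ block of this majorant has $\ell_p$ norm at most $C2^{-(j-i)s}$ or $C2^{-(i-j)(M-s)}$ respectively. Summing over $i-j$ proves part 1.

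The second count also bounds $\|(\gamma_Q)\|_p$. On $Q^*$, the derivatives of order $M$ of $f_j$ are at most $C2^{j(M-\sigma)}\gamma_Q$, so Taylor's formula bounds $f_j-T_xf_j$. The bound on $f_j-f_{j-1}$ is immediate. ∎

### 5.2. Projections on trees

Consider a finite rooted tree. We write $v^-$ for the parent of $v$, and $u\le v$ if $u$ is $v$ or an ancestor of $v$. Paths always go from parent to child.

A *system of dimension $D$* consists of Euclidean spaces $V_v$ of dimension $D$, Euclidean spaces $O_v$, and linear maps $A_v:V_{v^-}\to V_v$ and $B_v:V_v\to O_v$. For a field $x=(x_v)$ put $\nabla x_v=x_v-A_vx_{v^-}$, with $\nabla x_v=x_v$ at the root. Let

$$\Gamma x=(\nabla x_v,B_vx_v)_v\in Z:=\bigoplus_v(V_v\oplus O_v).$$

Every $z\in Z$ can be written uniquely as $(\nabla x,Bx-b)$. We call $b$ the *datum* of $z$. The range $\mathcal J$ of $\Gamma$ consists of the vectors with zero datum.

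A *straightening* of a path $v_0,\dots,v_m$ consists of a diagonal matrix $\Delta$ with entries in $[1/\Lambda,1]$ and isomorphisms $H_t:V_{v_t}\to\ell_\infty^D$ such that

$$\|H_t\|\,\|H_t^{-1}\|\le\Lambda,\qquad H_tA_{v_t}=\Delta H_{t-1}.$$

The system is *$\Lambda$-straight* if every path has one. Multiplying the norms of the *blocks* $V_v,O_v$ by arbitrary positive numbers preserves this property. For an operator $G$ between sums of blocks, let $|G|$ be the matrix of block norms $(\|G_{ij}\|)$.

**Proposition 1.** *For every $\Lambda$-straight system of dimension $D$ and every $1\le p\le\infty$, there is a projection $\Pi$ of $Z$ onto $\mathcal J$ with $\big\||\Pi|\big\|_{p\to p}\le K(D,\Lambda)$.*

In this subsection $D$ is arbitrary and constants depend only on $D$ and $\Lambda$. We need a discrete form of Levinson's theorem [3].

**Lemma 2.** *Let $\Delta$ be as above. If $\sum_{t=1}^m\|F_t\|$ is smaller than a constant $c(D,\Lambda)$, there are matrices $G_0,\dots,G_m$ with $\|G_t-I\|\le\frac1{10}$ and $(\Delta+F_t)G_{t-1}=G_t\Delta$.*

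*Proof.* With $G_t=I+R_t$, the equation reads $R_t=\Delta R_{t-1}\Delta^{-1}+N_t$, where $N_t=F_t(I+R_{t-1})\Delta^{-1}$. For given $(N_t)$, solve the $(i,k)$ entry forward from the value $0$ at $t=0$ if $\Delta_i\le\Delta_k$. Otherwise solve it backward from the value $0$ at $t=m$. This gives $\max\|R_t\|\le C\sum\|N_t\|$. The contraction principle concludes. ∎

*Proof of Proposition 1.* Steps 1 to 4 treat $p=2$ by induction on $D$, the case $D=0$ being trivial. Put $\|G\|_r=\big\||G|\big\|_{2\to2}$. This norm is submultiplicative and invariant under adjoints. On a direct sum of operators acting on disjoint sets of blocks, it is the maximum of their norms. Comparison with the Hilbert–Schmidt norm gives

$$\|G\|_r\le\sqrt{\operatorname{rank}G}\ \|G\|.\tag{5}$$

**Step 1: layers.** Let $Z_u$ be the sum of the blocks at the vertices $v\ge u$. Let $\mathcal J_u\subset Z_u$ be the image under $\Gamma$ of the fields supported on these vertices. Put

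$$\mathcal H_u=(V_u+\mathcal J_u)\ominus\mathcal J_u,$$

and let $\mathsf P_u$ be the orthogonal projection onto it. Then $\dim\mathcal H_u\le D$. For $v\ge u$, restriction to $Z_v$ maps $\mathcal H_u$ into $\mathcal H_v$.

Let $S$ be a connected set of vertices with top vertex $\rho$. Let $\partial S$ be the set of vertices outside $S$ whose parent is in $S$, and put

$$\mathcal J_S=\mathcal J_\rho\ominus\bigoplus_{u\in\partial S}\mathcal J_u .$$

For $u\in\partial S$, restriction to $Z_u$ maps $\mathcal J_S$ into $\mathcal H_u$. A partition of $S$ into connected pieces splits $\mathcal J_S$ orthogonally.

Let $\kappa(S)$ be $1$ plus the least $\|\cdot\|_r$ norm of a projection of $Z_\rho$ onto $\mathcal J_S$. By (5), $\kappa\le1+\sqrt D$ for a single vertex. We claim:

**(L)** If $S$ is partitioned into connected pieces with $\kappa\le\kappa_0$, and each path meets at most $N$ pieces, then $\kappa(S)\le(C\k_0)^N$.

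Indeed, let $S_0$ be the top piece, and let $S_i$ be the components of $S\setminus S_0$, with tops $u_i$. Take projections $\Pi_0,\Pi_i$ for them. Then $\Pi'=\sum_i\Pi_i(I-\mathsf P_{u_i})$, each term acting on $Z_{u_i}$, projects onto $\bigoplus_i\mathcal J_{S_i}$ and kills $\mathcal J_{S_0}$. So $\Pi'+\Pi_0(I-\Pi')$ projects onto $\mathcal J_S$, and we conclude by induction on $N$.

**Step 2: stopping along one solution.** Fix a vertex $r$ and a unit vector $h\in\mathcal H_r$. Write $h=\Gamma g-\xi$, with $\xi\in V_r$ and $g$ supported on $\{v\ge r\}$. For $v>r$ put

$$m_v=\sum_{u>v}|\nabla g_u|^2+\sum_{u\ge v}|B_ug_u|^2 .$$

Since $h\perp\Gamma(1_{\{u\ge v\}}g)$, we have $m_v=-\langle\nabla g_v,g_v\rangle$. Put $\delta_v=|\nabla g_v|/|g_v|$ if $m_v>0$, and $\delta_v=\infty$ otherwise. If $m_v>0$, then

$$m_v\le\delta_v|g_v|^2,\qquad \delta_vm_v\le|\nabla g_v|^2.\tag{6}$$

Define $S(h)=\{v\ge r:\sum_{r<u<v}\delta_u\le4D\}$. Let $\mathcal A$ be the set of first vertices $v$ at which $\sum_{r<u\le v}\delta_u>4D$. Since $\sum_{v\in\mathcal A,\,v\ge u}m_v\le m_u$, the part of $h$ outside $S(h)$ has squared norm at most

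$$\sum_{v\in\mathcal A}m_v\le\frac1{4D}\sum_{u>r,\ m_u>0}\delta_um_u\le\frac1{4D}.\tag{7}$$

Fix a small $\varepsilon=\varepsilon(D,\Lambda)$. Consider a straightened path strictly below $r$ with $\sum_t\delta_{v_t}\le\varepsilon$. Put $y_t=H_tg_{v_t}$ and $e_t=H_t\nabla g_{v_t}$. Then

$$y_t=\Delta y_{t-1}+e_t,\qquad |e_t|\le\Lambda\delta_{v_t}|y_t|\le2\Lambda\delta_{v_t}|y_{t-1}|.\tag{8}$$

Call such a path *good* if, for some straightening and some coordinate $i$, we have $|y_{t,i}|\ge\frac12|y_t|$ for all $t$. Subpaths of good paths are good.

By (8), $y_t=(\Delta+F_t)y_{t-1}$ with $\sum\|F_t\|\le2\Lambda\varepsilon$. Lemma 2 gives $y_t=G_t\Delta^ty'$ for some vector $y'$. Each coordinate of $\Delta^ty'$ is the largest in modulus on an interval of times. Hence a path with $\sum\delta\le\varepsilon$ splits into at most $D$ good paths.

Apart from $r$ and its last vertex, a path in $S(h)$ has $\sum\delta\le4D$. It therefore splits into boundedly many *admissible* paths, meaning good paths or single vertices.

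Now let $S\subset S(h)$ be connected. Remove the vertices joined to its top by an admissible path, and repeat in each remaining component. Along any path this is the greedy cutting, which is optimal because admissibility passes to subpaths. So each path meets boundedly many pieces. Each piece is either a single vertex or *good*, in the sense that all its paths are good.

**Step 3: a good piece has $\kappa\le C$.** Let $S$ be a good piece with top $\rho$. For $v\in S$ define

$$\bar B_vx=\big(B_vx,\ (-\mathsf P_uA_ux)_{u\in\partial S,\,u^-=v}\big),$$

and let $\bar O_v$ be the range of $\bar B_v$. Then $\mathcal J_S$ is the space $\mathcal J$ of the system $(A_v,\bar B_v)$ on $S$, whose ambient space is $\bar Z=\bigoplus_{v\in S}(V_v\oplus\bar O_v)\subset Z_\rho$. By (5), the inclusion of $\bar Z$ and the orthogonal projection onto it have $\|\cdot\|_r\le\sqrt D$. We may thus work in $\bar Z$.

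For $u\in\partial S$, the restriction of $h$ to $Z_u$ is $-\mathsf P_uA_ug_{u^-}$. So the numbers

$$\mu_v=|\bar B_vg_v|^2+\sum_{u\in S,\,u^-=v}|\nabla g_u|^2$$

satisfy $\sum_{v\in S,\,v\ge u}\mu_v=m_u$ for $u\in S$.

For $v\in S$, take the good path from $\rho$ to $v=v_m$ and put $\theta_v(x)=(H_mx)_i/y_{m,i}$. By (8), $\Delta_i|y_{t-1,i}|\le(1+2\Lambda\delta_{v_t})|y_{t,i}|$, so $\Delta_i^{m-t}|y_{t,i}|\le2|y_{m,i}|$. Writing $A_{v,u}$ for the product of the maps from $u$ down to $v$, we get

$$\theta_v(g_v)=1,\qquad\|\theta_vA_{v,u}\|\le4\Lambda/|g_u|\quad(\rho\le u\le v).\tag{9}$$

For $z=(\nabla x,\bar Bx-b)\in\bar Z$ put $c_v=\theta_v(x_v)=\sum_{\rho\le u\le v}\theta_vA_{v,u}\nabla x_u$. Define

$$\mathsf Hz=(c_{v^-}\nabla g_v,\ c_v\bar B_vg_v)_{v\in S},$$

with $c_{\rho^-}=0$. For numbers $\tau_u\ge0$, the Cauchy–Schwarz inequality and (6) give

$$\sum_v\mu_v\Big(\sum_{\rho\le u\le v}\frac{\tau_u}{|g_u|}\Big)^2\le\varepsilon\sum_u\frac{m_u\tau_u^2}{\delta_u|g_u|^2}\le\varepsilon\sum_u\tau_u^2 .$$

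With (9), this shows that $\|\mathsf H\|_r\le4\Lambda\sqrt\varepsilon\le\frac12$.

Let $q_v=I-g_v\theta_v$ be the projection onto $\tilde V_v=\ker\theta_v$. Its norm is at most $1+4\Lambda$. Restricting $\tilde A_v=q_vA_v$ and $\bar B_v$ to these hyperplanes gives a system of dimension $D-1$, with ambient space $\tilde Z\subset\bar Z$.

*The reduced system is straight.* Put $A'_v=A_v+\nabla g_v\,\theta_{v^-}$. Then $A'_vg_{v^-}=g_v$, and $A'_v=A_v$ on $\tilde V_{v^-}$. On a good path, (8) and (9) give $H_tA'_{v_t}H_{t-1}^{-1}=\Delta+F_t$ with $\|F_t\|\le8\Lambda^3\delta_{v_t}$.

Apply Lemma 2 and put $H_t'=G_t^{-1}H_t$ and $y_t'=H_t'g_{v_t}$. Then $H_t'A'_{v_t}=\Delta H'_{t-1}$, $y_t'=\Delta y'_{t-1}$ and $|y'_{t,i}|\ge|y'_t|/3$. Define

$$\Theta_tw=\big(w_k-w_i\,y'_{t,k}/y'_{t,i}\big)_{k\ne i},\qquad\tilde H_t=\Theta_tH_t' .$$

We have $\Theta_t\Delta=\tilde\Delta\Theta_{t-1}$, where $\tilde\Delta$ omits coordinate $i$. Also $\tilde H_t$ kills $g_{v_t}$, so $\tilde H_tq_{v_t}=\tilde H_t$. Hence $\tilde H_t\tilde A_{v_t}=\tilde\Delta\tilde H_{t-1}$ on $\tilde V_{v_{t-1}}$. The inverse of $\tilde H_t$ on $\tilde V_{v_t}$ inserts a zero at coordinate $i$ and applies $q_{v_t}H_t'^{-1}$. So the reduced system is $40\Lambda^2$-straight. Let $\tilde\Pi$ be the projection given for it by the induction hypothesis.

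*Lifting the projection.* For $\tilde x_v=q_vx_v$, the identity $q_vg_v=0$ gives

$$\tilde\nabla\tilde x_v=q_v(\nabla x_v-c_{v^-}\nabla g_v),\qquad\bar B_v\tilde x_v=\bar B_vx_v-c_v\bar B_vg_v.$$

Let $q$ act as $q_v$ on $V_v$ and as the identity on $\bar O_v$. The last display says that $\mathsf F=q(I-\mathsf H):\bar Z\to\tilde Z$ preserves the datum. So does its right inverse $\mathsf G=(I-\mathsf H)^{-1}|_{\tilde Z}$.

Therefore $\mathsf G(I-\tilde\Pi)\mathsf F$ preserves the datum and kills $\mathcal J_S$. Its difference with the identity is a projection onto $\mathcal J_S$ with bounded $\|\cdot\|_r$ norm.

**Step 4: summing the generations.** By Steps 2 and 3 and (L), every connected subset of a set $S(h)$ has $\kappa\le C$. Let $S_r$ be the union of $\{r\}$ and of the sets $S(h^i)$, where $(h^i)$ is an orthonormal basis of $\mathcal H_r$. Add these sets one at a time. A path meets at most one component of each increment, so (L) gives $\kappa(S_r)\le C$. By (7),

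$$\|h\text{ outside }S_r\|\le\tfrac12\|h\|\qquad\text{for all }h\in\mathcal H_r.\tag{10}$$

Let $\mathcal R$ be the smallest set that contains the root and contains $\partial S_r$ whenever it contains $r$. The sets $S_r$, $r\in\mathcal R$, partition the tree. Take a projection $\Pi_r$ of $Z_r$ onto $\mathcal J_{S_r}$ with $\|\Pi_r\|_r\le C$. Let $\mathsf P'_r=1_{S_r}+\sum_{u\in\partial S_r}\mathsf P_u$. This is an orthogonal projection whose range contains $\mathcal J_{S_r}$ and $\mathcal H_r$. Put

$$\Pi=\sum_{r\in\mathcal R}\mathsf P_r'\,\Pi_r(I-\mathsf P_r)\,\mathsf P_r' .$$

The term indexed by $r$ is a projection onto $\mathcal J_{S_r}$, and it kills every other $\mathcal J_{S_{r'}}$. The factor $I-\mathsf P_r$ does so if $r'<r$, and $\mathsf P'_r$ does so in the remaining cases. Hence $\Pi$ projects onto $\mathcal J$.

It remains to bound the $\|\cdot\|_r$ norm of $z\mapsto(\mathsf P_r'z)_r$, and for this it suffices to treat $z\mapsto(\mathsf P_rz)_r$. Write $\mathsf P_r=\sum_{k\ge0}\mathsf P_r1_{r,k}$, where $1_{r,k}$ restricts to the pieces lying $k$ generations below $S_r$. Iterating (10) gives $\|\mathsf P_r1_{r,k}\|\le2^{-k}$. For fixed $k$, these sets are disjoint as $r$ varies. By (5), the norm is at most $\sum_k\sqrt D\,2^{-k}$. This proves the case $p=2$, with a constant $K$.

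**Step 5: all exponents.** For probability vectors $\alpha,\beta$ on the set of blocks, put $a=\alpha^{1/p}$ and $b=\beta^{1/p'}$, with $t^0=1$. The function

$$\Phi(\Pi;\alpha,\beta)=\sum_{i,j}b_i\|\Pi_{ij}\|a_j$$

is continuous, convex on the affine set of projections onto $\mathcal J$, and concave in $(\alpha,\beta)$. Its maximum over $(\alpha,\beta)$ is $\big\||\Pi|\big\|_{p\to p}$.

Suppose that $a$ and $b$ are positive. Multiply the norm of block $i$ by $(b_i/a_i)^{1/2}$ and apply the case $p=2$ to the new system. Testing on the vector $((a_ib_i)^{1/2})_i$ gives a projection with $\Phi\le K\sum a_ib_i\le K$. In general, add a small number to all entries of $a$ and $b$. Thus $\inf_\Pi\Phi\le K$ for every $(\alpha,\beta)$.

Since $(\alpha,\beta)$ ranges over a compact convex set, the minimax theorem gives one projection with $\max\Phi\le2K$. ∎

### 5.3. A regular extension operator

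The spaces $\ell_p^N$, $\mathcal B$ and $W_E$ have $\mathcal Y$-valued versions. So do their subspaces and their $\ell_p$-sums, which we denote by $\oplus$. A linear map between such spaces is *regular* if its tensor product with the identity of $\mathcal Y$ has norm at most $C$ for every $\mathcal Y$. We write $X\simeq X'$ if there is a regular bijection with regular inverse.

A rank one map is regular with its usual norm as constant. For a matrix $G$ between $\ell_p$ spaces, the best constant is $\big\||G|\big\|_{p\to p}$. To see the lower bound, take $\mathcal Y=\ell_\infty(\{-1,1\}^N)$.

**Proposition 2.** *There is a regular map $\mathcal E:W_E\to\mathcal B$ with $(\mathcal Ey)|_E=y$.*

*Proof.* At each level $j$, fix a smooth non-negative partition of unity $(\varphi_Q)_{Q\in\mathcal Q_j}$ with $\operatorname{supp}\varphi_Q\subset2Q$ and $|\partial^\beta\varphi_Q|\le C2^{j|\beta|}$.

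Consider the sequences $v=(Q_0,\dots,Q_j)$, with $Q_i\in\mathcal Q_i$ and $j\le J$, for which $\Phi_v=\prod_i\varphi_{Q_i}$ does not vanish identically on $E$. They form a finite forest, and $Q_i^*\subset Q_{i-1}^*$ along each of them. The leaves are at level $J$. Each leaf $v$ has a unique point $\bar x_v\in E$ with $\Phi_v(\bar x_v)\ne0$.

Write $Q(v)=Q_j$ and $\pi_v=2^{-j\sigma}|\Phi_v|_{Q(v)}$. For $Q\in\mathcal Q_j$, the seminorm $2^{-j\sigma}|\cdot|_Q$ is submultiplicative by Leibniz's rule. For $i\le j$, only $O(1)$ functions $\varphi_R$, $R\in\mathcal Q_i$, are nonzero on $Q^*$. The seminorm of each exceeds its value at the centre of $Q$ by at most $C2^{i-j}$. Therefore

$$\sum_{v:\,Q(v)=Q}\pi_v\le\prod_{i\le j}(1+C2^{i-j})\le C.\tag{11}$$

Define a system as follows:

- $V_v=\mathcal P$, with a Euclidean norm comparable to $\pi_v^{1/p}|\cdot|_{Q(v)}$, and $A_v$ is the identity.
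- At a leaf, $O_v=\mathbb R$ with norm $\pi_v^{1/p}2^{J\sigma}|\cdot|$, and $B_vP=P(\bar x_v)$. Elsewhere $O_v=\{0\}$.

The path to a leaf $v$ is straightened by $H_jP=(2^{-j|\beta|}\partial^\beta P(\bar x_v))_\beta$ and $\Delta=\operatorname{diag}(2^{-|\beta|})$. Let $\Pi$ be given by Proposition 1, applied to each tree. Since the blocks have dimension at most $D$, it is regular on the $\ell_p$-sum of the blocks.

Given $y$, put $b_v=y(\bar x_v)$. The vector $(I-\Pi)z$ is the same for all $z$ with datum $b$. Write it as $(\nabla P,BP-b)$, where the field $P$ is linear in $y$. Define

$$\mathcal Ey=\sum_v\Phi_v\nabla P_v+\sum_{v\text{ leaf}}\Phi_v\,\big(b_v-P_v(\bar x_v)\big).$$

On $E$, each $\Phi_v$ above level $J$ is the sum of those of its children, and those of the leaves sum to $1$. The first sum telescopes, and $\mathcal Ey=y$ on $E$. Grouping the terms by $Q(v)$ gives a sum of atoms. By (11) and Hölder's inequality, its cost is at most $C\|(I-\Pi)z\|_p\le C\|z\|_p$.

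It remains to choose $z$. Let $f\in\mathcal B(\mathcal Y)$ extend $y$. Let $P_v^f$ be the Taylor polynomial of $f_j$ at the centre of $Q(v)=Q_j$. Lemma 1 gives $|\nabla P^f_v|_{Q_j}\le C(\gamma_{Q_j}+\gamma_{Q_{j-1}})$, the last term being absent at a root. A wavelet of level greater than $J$ sees at most one point of $E$, so

$$\big\|\big((f-f_j)(x)\big)_{x\in E}\big\|_p\le C2^{-j\sigma}\|f\|\qquad(j\ge J).\tag{12}$$

At a leaf, $2^{J\sigma}\|P_v^f(\bar x_v)-f_J(\bar x_v)\|\le C\gamma_{Q(v)}$. By (11), (12) and Lemma 1, the vector $z=(\nabla P^f,BP^f-b)$ satisfies $\|z\|_p\le C\|f\|$. ∎

### 5.4. Compression to $Cn$ coordinates

Fix a smooth function $\omega$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$.

**Proposition 3.** *There are $N\le Cn$ and a subspace $W'_E$ of $\ell_p^N$ such that $W_E\oplus W'_E\simeq\ell_p^N$.*

*Proof.* It suffices to factor the identity of $W_E$ through $\ell_p^N$ by regular maps. Then $W'_E$ is the kernel of the second factor.

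Choose nested sets $E^0\subset E^1\subset\cdots\subset E$, where $E^j$ is maximal with mutual distances greater than $2^{-j}$. Let $j(x)$ be the first $j$ with $x\in E^j$. Let $L$ be a large integer.

For each $\lambda$ whose support meets $E$, pick a point $x_\lambda$ of the intersection and put $j=|\lambda|$. Call $\lambda$ *busy* if some $x\in E$ has $|j(x)-j|\le L$ and $|x-x_\lambda|\le2^{L-j-1}$. There are at most $C(L)\,n$ busy indices.

Suppose that $\lambda$ is not busy. Then the points of $E^{j+L}$ in the ball $B(x_\lambda,2^{L-j-1})$ belong to $E^{j-L}$, so there is at most one. Hence

$$S_\lambda=E\cap B(x_\lambda,2^{L-j-2})$$

has diameter at most $2^{1-j-L}$, and it lies at distance at least $2^{L-j-3}$ from the rest of $E$. It contains $E\cap\operatorname{supp}\psi_\lambda$.

So $S_\lambda$ is a *cluster*, meaning that its distance to the rest of $E$ exceeds four times its diameter. Two clusters are nested or disjoint, so there are at most $2n$ of them.

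For a cluster $S$, pick $x_S\in S$. Let $I_S$ be the set of non-busy $\lambda$ with $S_\lambda=S$. For $c\in\ell_p(I_S)$ put $f^c=\sum c_\lambda\psi_\lambda$. Consider the map $c\mapsto f^c(x_S)$ if $|S|=1$, and $c\mapsto T_{x_S}f^c$ otherwise. An Auerbach basis of the quotient by its kernel gives a projection $\Pi_S$ with that kernel, which is a sum of at most $D$ rank one maps of norm at most $2$.

Let $c$ be in the kernel, with values in any $\mathcal Y$. If $|S|=1$, then $f^c$ vanishes on $E$. Otherwise, let $2^{-t-1}<\operatorname{diam}S\le2^{-t}$. The set $I_S$ has $O(1)$ indices per level, all of level at most $t-L+2$. On $E$, the function $f^c$ equals $\omega(2^t(\cdot-x_S))f^c$. This is an atom on the cube of level $t$ containing $x_S$. By Taylor's formula, its cost is at most $C2^{-L(M-\sigma)}\|c\|_p$. Distinct clusters with the same $t$ are $2^{-t}$-separated, so each cube receives $O(1)$ such atoms.

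Let $\Pi$ be the identity on the busy coefficients, $\Pi_S$ on each $I_S$, and zero on the others. It factors regularly through $\ell_p^N$ with $N\le C(L)\,n$. Let $R$ be the restriction to $E$. By Lemma 1, $R(I-\Pi)\mathcal E$ is regular with constant $C2^{-L(M-\sigma)}$. Fix $L$ so that this is at most $\frac12$. Then $R\Pi\mathcal E=I-R(I-\Pi)\mathcal E$ has a regular inverse, which gives the factorization. ∎

### 5.5. Removing a fixed fraction of the points

**Proposition 4.** *Every non-empty finite $E$ has a subset $A$ with $|A|\ge c|E|$ and $W_E\simeq W_{E\setminus A}\oplus\ell_p^{|A|}$.*

*Proof.* By Proposition 2 for $E\setminus A$, we have $W_E\simeq W_{E\setminus A}\oplus\mathbb R^A$, where $\mathbb R^A\subset W_E$ consists of the data supported on $A$. We must choose $A$ so that $\mathbb R^A\simeq\ell_p^{|A|}$. A single point does this if $n$ is bounded, so we assume that $n$ is large.

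**Step 1: disjoint chains.** Put $N=2D+1$ and $k=2^{2N+1}$. A *chain* with centre $a\in\mathbb R^d$ consists of points $x_0,\dots,x_k\in E$ with $0<|x_i-a|\le|x_{i-1}-a|/8$. Its *region* is

$$\Omega=\{x:|x_k-a|\le|x-a|\le|x_0-a|\}.$$

We claim that there are $cn$ chains with disjoint regions. We use the following result [15, Theorem 1.1]. For every finite non-atomic measure $\nu\neq0$ on $\mathbb R^d$ and every $m\ge1$, there are $m$ annuli $\{r\le|x-a|<R\}$, $r\ge0$, each of measure at least $c_d\nu(\mathbb R^d)/m$, whose doubles $\{r/2\le|x-a|<2R\}$ are disjoint.

Let $\delta$ be the least distance between two points of $E$, and spread a unit mass over each ball $B(x,\delta/100)$, $x\in E$. For any constant $k'$, we get $cn$ annuli with disjoint doubles, each meeting more than $k'$ of these balls. In one annulus, discard the only possible $x$ with $|x-a|<\delta/2$. For the other points, $B(x,|x-a|/4)$ lies in the doubled annulus.

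Say that $x$ has *level* $t$ if $2^{-t-1}<|x-a|\le2^{-t}$. If our points occupy more than $4k$ levels, they contain a chain with centre $a$.

Otherwise at least $ck'/k$ of them share a level $t$ and form a set $F_0$ of diameter at most $2^{-t-3}$. Choose $F_0\supset\dots\supset F_k$ with $\operatorname{diam}F_i\le\operatorname{diam}F_{i-1}/16$ and $|F_i|\ge c|F_{i-1}|$. If $k'$ is large, then $|F_k|\ge2$. Take $a'\in F_k$ and $x_i\in F_i$ with $|x_i-a'|\ge\frac12\operatorname{diam}F_i$. This is a chain with centre $a'$.

In both cases the region lies in the doubled annulus, which proves the claim.

**Step 2: two local costs.** Fix a chain. A *shell* is a set $\{2^{-t}\le|x-a|\le2^{1-t}\}$, $t\in\mathbb Z$, contained in $\Omega$. Let $\mathcal Q_\Omega$ consist of the cubes $Q\in\mathcal Q_j$, $j\ge0$, such that $Q^*$ meets a shell with $t\le j$. For these cubes, $\Omega$ fills a fixed fraction of $2Q^*$. So each cube belongs to boundedly many of the families $\mathcal Q_\Omega$.

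Put $[f]_\Omega=\|(\gamma_Q(f))_{Q\in\mathcal Q_\Omega}\|_p$. For $x\in\{x_1,\dots,x_{k-1}\}$ define:

- $\underline w(x)$, the infimum of $[f]_\Omega$ over $f\in\mathcal B$ equal to $1_x$ on $E\cap\Omega$;
- $\overline w(x)$, the infimum of the costs of sums of atoms on cubes of $\mathcal Q_\Omega$ that equal $1_x$ on $E$.

A small bump at $x$ shows that $\overline w(x)<\infty$, and Lemma 1 shows that $\overline w(x)>0$. In Step 3 we find a point of the chain with

$$\overline w(x)\le C\underline w(x).\tag{13}$$

This suffices. Let $A$ contain one such point from each chain, and consider $y=\sum_{x\in A}h_x1_x/\overline w(x)$ with $h_x\in\mathcal Y$. Bounded overlap and Lemma 1 give $\|y\|_E\le C\|h\|_p$.

Conversely, let $f$ extend $y$. Composing $f$ with a norming functional of $h_x$ and using (13) gives $\|h_x\|\le C[f]_\Omega$, where $\Omega$ is the region of $x$. Bounded overlap and Lemma 1 now give $\|h\|_p\le C\|f\|$.

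**Step 3: proof of (13).** Let $t_i$ be the level of $x_i$. The $k$ *gaps* are the intervals $[t_{i-1}+1,t_i]$. Each has length at least $2$.

Pick a longest gap, keep the side of it with more gaps, and repeat. This makes at least $2N+2$ picks, so $N$ of them lie on the same side of the last one. Select these and the last one. Let $[\tau,\tau']$ be the convex hull of the $N+1$ selected gaps.

Each selected gap is at least as long as all gaps from it to the last pick. Hence every point of a selected gap of length $L$ lies within $2kL$ of $\tau$ or of $\tau'$.

Between each two consecutive selected gaps choose a point of the chain. Call these points $z_1,\dots,z_N$, and let $\eta>\max_i\underline w(z_i)/\overline w(z_i)$. Choose $f^i$ equal to $1_{z_i}/\overline w(z_i)$ on $E\cap\Omega$, with $[f^i]_\Omega\le\eta$.

Since $N>2D$, there is a combination $f=\sum b_if^i$ with $\max|b_i|=1$ such that the polynomials $P_t=T_af_t$ vanish for $t=\tau$ and $t=\tau'$. We have $[f]_\Omega\le N\eta$. We may assume that $b_i=1$ for some $i$, and we put $z=z_i$.

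Define a sequence $(\chi_t)_{t\in\mathbb Z}$ as follows. It rises linearly from $0$ to $1$ across the selected gap before $z$, stays at $1$, and falls linearly to $0$ across the selected gap after $z$. It is zero elsewhere. Put

$$\omega_t=\omega(2^t(\cdot-a)),\qquad\zeta_t=\omega_t-\omega_{t+1},\qquad\chi=\sum_t\chi_t\zeta_t.$$

At a point of level $t$, only $\zeta_t$ and $\zeta_{t+1}$ can be nonzero, and their sum is $1$. So $\chi$ is supported in $\Omega$, equals $1$ at $z$, and vanishes at the other $z_i$. Thus $\chi f=1_z/\overline w(z)$ on all of $E$. Summation by parts gives

$$\chi f=\sum_t\chi_t\zeta_t(f_t-P_t)+\sum_\lambda c_\lambda\Big(\sum_{t<|\lambda|}\chi_t\zeta_t\Big)\psi_\lambda+\sum_t\omega_t\chi_{t-1}(P_t-P_{t-1})+\sum_t\omega_t(\chi_t-\chi_{t-1})P_t .$$

The terms indexed by $\lambda$ are atoms on the cube of $\lambda$. The terms indexed by $t$ vanish for $t<0$, and are otherwise atoms on the cube $Q_t\in\mathcal Q_t$ containing $a$. All nonzero terms use cubes of $\mathcal Q_\Omega$. By Lemma 1, the first three sums cost at most $C[f]_\Omega$.

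For the last sum, fix $|\beta|<M$ and put $e_t=2^{t(\sigma-|\beta|)}\partial^\beta P_t(a)$. We must bound $\|((\chi_t-\chi_{t-1})e_t)_t\|_p$. With $\gamma_{Q_t}=0$ for $t<0$, we have

$$|e_t-2^{\sigma-|\beta|}e_{t-1}|\le C\gamma_{Q_t}(f)\quad(\tau<t\le\tau'),\qquad e_\tau=e_{\tau'}=0.$$

If $|\beta|>\sigma$, solve this recursion forward from $\tau$. If $|\beta|<\sigma$, solve it backward from $\tau'$. In both cases the $\ell_p$ norm of $e$ on $[\tau,\tau']$ is at most $C[f]_\Omega$.

If $|\beta|=\sigma$, Hölder's inequality gives $|e_t|\le CL^{1/p'}[f]_\Omega$ on a selected gap of length $L$. The increments of $(\chi_t)$ there have $\ell_p$ norm $L^{-1/p'}$, so the required bound holds again.

The whole sum costs at most $C[f]_\Omega$. By the definition of $\overline w(z)$, this gives $1\le CN\eta$, which proves (13). ∎

### 5.6. Proof of Theorem 1

Iterate Proposition 4 to get $E=E_0\supset E_1\supset\cdots$, eventually empty. Write $n_k=|E_k|$ and $W_k=W_{E_k}$. With Proposition 3, and with constants independent of $k$,

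$$n_{k+1}\le(1-c)n_k,\qquad W_k\simeq W_{k+1}\oplus\ell_p^{n_k-n_{k+1}},\qquad W_k\oplus W_k'\simeq\ell_p^{N_k},\qquad N_k\le C_1n_k .$$

Fix a constant $m$ with $(1-c)^m(1+C_1/c)\le1$, and put $N=\sum_{k>m}N_k$. Then $N\le C_1n_m/c\le n-n_m$.

The constant of an $\ell_p$-sum of maps is the largest of their constants. We can therefore apply all the isomorphisms simultaneously:

$$\begin{aligned}
W_m\oplus\ell_p^N&\simeq W_m\oplus\bigoplus_{k>m}(W_k\oplus W'_k)=\bigoplus_{k\ge m}(W_k\oplus W'_{k+1})\\
&\simeq\bigoplus_{k\ge m}\big(\ell_p^{n_k-n_{k+1}}\oplus W_{k+1}\oplus W'_{k+1}\big)\simeq\ell_p^{n_m+N}.
\end{aligned}$$

Since $m$ is a constant, we also have $W_E\simeq W_m\oplus\ell_p^{n-n_m}$. As $n-n_m\ge N$, it follows that $W_E\simeq\ell_p^n$.

Let $U:\ell_p^n\to W_E$ be this isomorphism, scaled so that $\mathcal EU$ is regular with constant $1$. The images $u_k$ of the unit vectors under $\mathcal EU$ satisfy (3) for every $\mathcal Y$. ∎

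### 5.7. Proof of Theorem 2

We use the following theorem of [7], which extends [1]. Given positive semidefinite quadratic forms $q_e$ on $\mathbb R^N$ and $0<\eta<1$, there are weights $s_e\ge0$, at most $CN/\eta^2$ of them nonzero, with $\sum q_e\le\sum s_eq_e\le(1+\eta)\sum q_e$.

**Lemma 3.** *Let $1<p<\infty$ and $0<\varepsilon<1$. Let $G$ have at most $N$ rows and columns, with $\big\||G|\big\|_{p\to p}\le1$. Then some $G'$ with at most $CN\varepsilon^{-p^*}$ nonzero entries satisfies $\|G-G'\|_{p\to p}\le\varepsilon$.*

*Proof.* Take a strictly positive matrix $G^+\ge|G|$ of norm at most $2$. Let $a>0$ be a vector at which its norm is attained, and let $b=G^+a$. Lagrange's condition gives $(G^+)^\top b^{p-1}\le2^pa^{p-1}$. So $w_{ij}=b_i^{p-1}|G_{ij}|a_j$ has row sums at most $b_i^p$ and column sums at most $2^pa_j^p$.

After diagonal isometries, $G$ is the bilinear form $\sum\epsilon_{ij}w_{ij}\xi_i\theta_j$ on $L_{p'}(b^p)\times L_p(a^p)$, where $\epsilon_{ij}$ is the sign of $G_{ij}$. Apply the quoted theorem to the forms

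$$w_{ij}\big[(\xi_i+\epsilon_{ij}\theta_j)^2+\xi_i'^2+\theta_j'^2\big]$$

in the variables $(\xi,\theta,\xi',\theta')$, and put $G'_{ij}=s_{ij}G_{ij}$.

The primed variables show that the row and column sums of $w$ change by a factor in $[1,1+\eta]$. Hence the form of $G'-G$ has norm at most $C$ on $L_\infty\times L_1$ and on $L_1\times L_\infty$. The unprimed variables then show that it has norm at most $C\eta$ on $L_2\times L_2$. By the Riesz–Thorin theorem, $\|G-G'\|_{p\to p}\le C\eta^{2/p^*}$. Take $\eta=c\,\varepsilon^{p^*/2}$. ∎

*Part 1.* Let $U_0$ be the isomorphism of Section 5.6, and let $G$ be the matrix of the wavelet coefficients of its features. By regularity, $\big\||G|\big\|_{p\to p}\le1$. Fix a small constant $\varepsilon$.

Delete the rows of $G$ whose wavelets vanish on $E$, and those of level greater than $J+L$. Atoms of level $J$ show that $\|y\|_E\le C2^{J\sigma}\|y\|_p$. So by (12), the deletion changes $U_0:\ell_p^n\to W_E$ by at most $C2^{-L\sigma}$, which is at most $\varepsilon$ for a constant $L$.

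At most $CnJ$ rows remain. Lemma 3 gives a matrix $G'$ with at most $CnJ$ nonzero entries, whose columns define the new features. Their matrix is $U=\Psi G'$, where $\Psi=(\psi_\lambda(X_i))$ has $O(J)$ nonzero entries per row. We have $\|G'\|_{p\to p}\le2$ and $\|U-U_0\|_{\ell_p\to W_E}\le2\varepsilon$. So (3) holds after rescaling by a constant.

*Part 2.* Let $\|y\|_{(j)}$ be the infimum of the costs of sums of atoms of level at least $j$ that equal $y$ on $E$. These norms increase with $j$, and $\|\cdot\|_{(0)}$ is equivalent to $\|\cdot\|_E$. Multiplying atoms by smooth cutoffs of scale $2^{-j}$ gives

$$\big\|(\|\varphi_Qy\|_{(j)})_{Q\in\mathcal Q_j}\big\|_p\le C\|y\|_{(j)},\qquad\Big\|\sum_{Q\in\mathcal Q_j}y_Q\Big\|_{(j)}\le C\big\|(\|y_Q\|_{(j)})_Q\big\|_p\tag{14}$$

whenever each $y_Q$ vanishes outside $2Q$. This holds with values in any $\mathcal Y$.

For $Q\in\mathcal Q_j$, let $\Pi_Q$ be a projection of $(\mathbb R^E,\|\cdot\|_{(j)})$ onto $(\varphi_Q\mathcal P)|_E$ of norm at most $D$. Put $S_0=0$ and $S_jy=\sum_{Q\in\mathcal Q_j}\Pi_Q(\varphi_Qy)$ for $j\ge1$. Then $S_J=I$. If $f$ extends $y$ and $x\in Q$, then

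$$\varphi_Q(f-T_xf_j)=\varphi_Q(f_j-T_xf_j)+\sum_{|\lambda|>j}c_\lambda\varphi_Q\psi_\lambda .$$

By Lemma 1, the distances from $\varphi_Qy$ to $\varphi_Q\mathcal P$, for $Q\in\mathcal Q_j$, have $\ell_p$ norm at most $C\|f\|$. So (14) gives $\|y-S_jy\|_{(j)}\le C\|y\|_E$. Now write

$$y=\sum_{j<J}\sum_{Q\in\mathcal Q_j}\varphi_Q(S_{j+1}-S_j)y .$$

Each operator in this sum has bounded rank and depends only on the values of $y$ in $CQ$. Expand it in an Auerbach basis of its range for $\|\cdot\|_{(j)}$. Let $F_1y$ be the vector of all the coefficients, and let $F_2$ be the synthesis map, so that $F_2F_1=I$.

Each point of $E$ is used by $O(J)$ coefficients. So $F_1$ has at most $CnJ$ rows and nonzero entries. By (14), $\|F_1\|_{W_E\to\ell_p}\le CJ^{1/p}$, and $F_2$ is regular into $W_E$ with constant $CJ^{1/p'}$.

Hence $\big\||U_0^{-1}F_2|\big\|_{p\to p}\le CJ^{1/p'}$. Apply Lemma 3 to this matrix with relative accuracy $c\varepsilon/J$, and call the result $F_3$. It has at most $CnJ^{1+p^*}$ nonzero entries, and $\widetilde U=F_3F_1$ satisfies $\|\widetilde U-U_0^{-1}\|_{W_E\to\ell_p}\le\varepsilon$. So $\|I-\widetilde UU\|_{p\to p}\le C\varepsilon\le\frac12$. Finally, rescale $\widetilde U$ inversely to $U$. ∎

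### 5.8. Proof of Corollary 1

For $f\in\mathcal B$ let $a(f)=U^{-1}(f|_E)$, and put

$$\|f\|_*=\|a(f)\|_p+\Big\|f-\sum_k a_k(f)u_k\Big\|.$$

By (3), $\|f\|\le\|f\|_*\le(2C+1)\|f\|$. The function $\sum a_k(f)u_k$ has the same empirical risk as $f$, and its $*$-norm is $\|a(f)\|_p\le\|f\|_*$. So the minimization over $\mathcal B$ reduces to (4). ∎
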